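\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{noise}{Noise Assumptions}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Entropy Pursuit Theorem\\
for Choice-Based Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user with an unknown linear utility repeatedly chooses one of $m$
offered alternatives, and each choice is observed through a noisy
channel. Pallone, Frazier and Henderson showed that expected posterior
entropy falls by at most the channel capacity per question. They also
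showed that a greedy policy attains this rate when alternatives come
from a continuum and a halfspace depth condition holds. The hard step
is to construct a question with prescribed answer probabilities. We
give a short proof of the whole result, in which that step consists of
one connectedness argument and one formula for the alternatives. The
proof also shows that, in the continuum, the greedy policy gains at
least half the capacity for every channel. Lastly, two examples show
that its exact optimality can fail if either the continuum or the
depth condition is dropped.
\end{abstract}

\section{Introduction}

In active preference learning, a learner offers a user a few
alternatives, records which one she picks, and uses the answer to
design the next question. A Bayesian learner can measure progress by
the entropy of the posterior distribution of her preferences
\citep{lindley}. The policy that maximizes the expected drop in entropy
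at every step is called \emph{entropy pursuit}.

Information theory limits how fast any policy can learn. Adaptive
questioning is a form of communication with feedback, and feedback does
not increase the capacity of a memoryless channel \citep{shannon}. When
arbitrary questions are allowed, the capacity is reached by giving the
true answer a capacity-achieving distribution at each step. This is the
principle behind the twenty questions policy of \citet{jedynak} and the
posterior matching scheme of \citet{shayevitz}. A learning model,
however, restricts the questions, and the desired distribution may be
unavailable \citep[see][]{canal}.

\citet{pfh}, hereafter PFH, address this restriction for choice
questions under a linear utility. Their main result has three parts.
The capacity bounds the rate of entropy reduction (their Theorem~3 and
Corollary~4). In a continuum of alternatives, the halfspace depth of
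the posterior governs whether a question reaching the capacity exists
(Corollary~12 and Theorem~15). When none exists, the loss is at most
quadratic in the violation of the depth condition (Theorem~16). Most of
the work is in the second part. PFH partition the plane into convex
sectors by a case analysis on the largest and smallest prescribed
masses, recover the alternatives recursively, and then lift the
construction to higher dimensions. We know of no other proof.

Related questions have been studied in geometry. Fans with prescribed
sector masses are a standard tool for mass partitions
\citep{bm,survey}, and convex fans are treated by \citet{bbs}. In those
problems the apex is usually free to move, whereas here it is the
origin. The Gauss image problem \citep{blyzz,semenov} asks, in its
semi-discrete form, for a polytope whose vertices lie on given rays and
whose normal cones have given masses. To apply it here, one would first
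have to find rays satisfying an Aleksandrov-type condition. We need
none of these results. We do borrow two familiar facts: a planar fan
has at most one non-convex sector \citep[noted, for example,
by][]{espinosa}, and a fan with all angles below $\pi$ is the normal
fan of a polygon circumscribed about the unit circle. Both are verified
where they are used. The paper proceeds as follows.

\begin{itemize}
\item Section~\ref{sec:entropy} opens with the capacity bound, and
  Section~\ref{sec:sens} gives the quadratic estimate. These are
  standard arguments, included to make the proof self-contained.

\item Section~\ref{sec:continuum} contains the simplification. We slide
  a partition with the prescribed masses around the circle. If some arc
  were always too long, it would always be the same arc, and the depth
  condition rules this out. The alternatives are then written down
  directly in $\R^d$.

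\item Section~\ref{sec:rate} deduces the guarantees of PFH for entropy
  pursuit, along with a factor of $1/2$ that holds for every channel.

\item Section~\ref{sec:limits} concerns the statement itself.
  Corollary~4 of PFH calls entropy pursuit optimal without
  qualification, while its proof uses a question that reaches the
  capacity at every step. We show by example that the unqualified
  statement is false.
\end{itemize}

The separate results of PFH on misclassification error are not treated
here.

\section{Problem Specification}
\label{sec:spec}

Fix $m\ge2$ and a set of alternatives $\X\subseteq\R^d$. The user's
preference vector $\bm\theta\in\R^d$ has a prior density $p_1$ with
finite differential entropy $H(p_1)=-\int p_1\log p_1$. Logarithms are
to base~2. A question is a tuple $X=(x^{(1)},\dots,x^{(m)})\in\X^m$. It
partitions $\R^d$ into sets $A^{(1)}(X),\dots,A^{(m)}(X)$, where
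$\theta\in A^{(z)}(X)$ if $z$ is the smallest index maximizing
$\theta^Tx^{(z)}$.

At epoch $k$, a policy $\psi$ selects a question $X_k$ using the
history of earlier questions and signals, and possibly independent
randomness. The true response $\bm Z_k$ is the index $z$ with
$\bm\theta\in A^{(z)}(X_k)$. The learner sees only a signal $\bm Y_k$.

\begin{noise}
Given $\bm\theta$, the history and $X_k$, the signal $\bm Y_k$ has
density $f^{(\bm Z_k)}$. Here $f^{(1)},\dots,f^{(m)}$ are the densities
of $m$ fixed, distinct distributions, with respect to Lebesgue or
counting measure $dy$.
\end{noise}

Let $\Delta^m$ be the set of probability vectors of length $m$, and put
$f_u=\sum_z u^{(z)}f^{(z)}$ for $u\in\Delta^m$. We write $u>0$ if every
entry is positive. Let $\mu_k$, with density $p_k$, be the posterior
just before question $k$. The \emph{predictive distribution} $u_k(X)$
of a question has entries $\mu_k(A^{(z)}(X))$, and we abbreviate
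$u_k=u_k(X_k)$. Bayes' rule reads
\begin{equation}\label{eq:bayes}
  p_{k+1}(\theta)=p_k(\theta)\,\frac{f^{(z)}(\bm Y_k)}{f_{u_k}(\bm Y_k)},
  \qquad \theta\in A^{(z)}(X_k).
\end{equation}
The goal is to maximize the expected entropy reduction over $K$
questions,
\[
  I_K^\psi=H(p_1)-\E^\psi\big[H(p_{K+1})\big].
\]

\section{Entropy Reduction}
\label{sec:entropy}

The mutual information between a response with distribution $u$ and its
signal is
\begin{equation}\label{eq:phi}
  \varphi(u)=\int\sum_z u^{(z)}f^{(z)}\log\frac{f^{(z)}}{f_u}\,dy .
\end{equation}
Since $t\log(1/t)\le1$ and $u^{(z)}f^{(z)}\le f_u$, each summand is at
most $\sum_i f^{(i)}$ in absolute value. The integrand equals
$\sum_z u^{(z)}f^{(z)}\log f^{(z)}-f_u\log f_u$, which is non-negative,
continuous and concave in $u$. Hence $\varphi$ has the same three
properties. Its maximum $C$ is the \emph{channel capacity}, and $C>0$
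because the signal distributions are distinct. We fix a maximizer
$u_*$.

\begin{theorem}\label{thm:bound}
Every policy $\psi$ satisfies
\[
  I_K^\psi=\E^\psi\Big[\sum_{k=1}^K\varphi(u_k)\Big]\le KC .
\]
Equality holds if and only if, almost surely, every $u_k$ maximizes
$\varphi$. When the maximizer is unique, this means $u_k=u_*$.
\end{theorem}

\begin{proof}
Evaluating \eqref{eq:bayes} at $\bm\theta$ and telescoping gives
\[
  \log p_{K+1}(\bm\theta)-\log p_1(\bm\theta)
  =\sum_{k=1}^K\log\frac{f^{(\bm Z_k)}(\bm Y_k)}{f_{u_k}(\bm Y_k)} .
\]
Given the history and $X_k$, the pair $(\bm Z_k,\bm Y_k)$ has density
$u_k^{(z)}f^{(z)}(y)$. So the $k$th term is integrable, by the bound
following \eqref{eq:phi}, and has conditional mean $\varphi(u_k)\le C$.
The left side has mean $I_K^\psi$.
\end{proof}

In particular, entropy pursuit chooses $X_k$ to maximize
$\varphi(u_k(X))$. It remains to find out which predictive
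distributions are available, and what is lost by missing $u_*$.

\subsection{Sensitivity to the Predictive Distribution}
\label{sec:sens}

We begin with the loss. The next proof is a form of the classical
optimality condition for capacity \citep[Theorem~4.5.1]{gallager}.
Write $\KL(g\,\|\,g')=\int g\log(g/g')\,dy$ and $\xi=\log e$.

\begin{lemma}\label{lem:quad}
If $u_*>0$, then with $R=\xi/\min u_*$,
\begin{equation}\label{eq:quad}
  C-\varphi(u)\le R\,\|u-u_*\|^2\qquad\text{for all }u\in\Delta^m .
\end{equation}
\end{lemma}

\begin{proof}
Put $f_*=f_{u_*}$ and $\ell(u)=\sum_z u^{(z)}\KL(f^{(z)}\|f_*)$, which
is finite because $f^{(z)}\le f_*/u_*^{(z)}$. By \eqref{eq:phi},
$\ell(u)-\varphi(u)=\KL(f_u\|f_*)$. The inequality $\log t\le\xi(t-1)$
and the Cauchy--Schwarz inequality give
\[
  0\le\ell(u)-\varphi(u)\le\xi\int\frac{(f_u-f_*)^2}{f_*}\,dy
  \le\xi\int\sum_z\frac{(u^{(z)}-u_*^{(z)})^2}{u_*^{(z)}}f^{(z)}\,dy
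  \le R\,\|u-u_*\|^2 .
\]
Thus the linear function $\ell$ agrees with $\varphi$ to first order at
the interior maximizer $u_*$. It therefore equals $C$ throughout
$\Delta^m$.
\end{proof}

\subsection{Construction of Alternatives in the Continuum}
\label{sec:continuum}

From now on $d\ge2$.\footnote{This is implicit in PFH, whose
construction uses a two-dimensional subspace. For $d=1$, at most two
alternatives can have positive predictive probability.} For an
absolutely continuous probability measure $\mu$, the halfspace depth of
the origin \citep{tukey} is
\[
  \delta(\mu)=\inf_{\|v\|=1}\mu\{\theta:\theta^Tv\ge0\}.
\]
Opposite halfspaces have masses summing to one. Hence the supremum of
the halfspace masses is $1-\delta(\mu)$, which is at least $1/2$.

The key step is to cut a circle into arcs of prescribed mass, each
shorter than a semicircle. In the lemma, $F$ is the cumulative mass as
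a function of angle. It may be constant on intervals.

\begin{lemma}\label{lem:arcs}
Let $m\ge3$, and let $u\in\Delta^m$ with $u>0$. Let $F:\R\to\R$ be
continuous and non-decreasing, with $F(0)=0$, $F(t+2\pi)=F(t)+1$ and
$F(\pi)>\max u$. Then there are $t_0<t_1<\dots<t_m=t_0+2\pi$ such that
\[
  F(t_z)-F(t_{z-1})=u^{(z)}\quad\text{and}\quad t_z-t_{z-1}<\pi,
  \qquad z=1,\dots,m .
\]
\end{lemma}

\begin{proof}
Put $U_z=u^{(1)}+\dots+u^{(z)}$, with $U_0=0$. For $s\in\R$, let
\[
  T_s=\prod_{z=0}^{m-1}F^{-1}(\{s+U_z\}),
\]
a product of non-empty compact intervals. Each
$(t_0,\dots,t_{m-1})\in T_s$, with $t_m=t_0+2\pi$, cuts the circle into
arcs $[t_{z-1},t_z]$ of the required masses. Call an arc \emph{long} if
its length is at least $\pi$. There are at least three arcs, all of
positive length, so at most one is long.

Suppose that every point of every $T_s$ has a long arc. The conditions
``arc $z$ is long'' are closed and mutually exclusive, and $T_s$ is
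connected. So the long arc has the same index $j(s)$ throughout $T_s$.
The level sets of $j$ are closed: if $s_n\to s$ and $j(s_n)=z$, then
points chosen from the sets $T_{s_n}$ form a bounded sequence, and any
limit point lies in $T_s$ and has arc $z$ long. Since $\R$ is
connected, $j$ is constant.

But for $s=-U_{j-1}$ we may take $t_{j-1}=0$. Then
$F(t_j)=u^{(j)}<F(\pi)$, so $t_j<\pi$ and arc $j$ is not long. This is
a contradiction.
\end{proof}

To turn the arcs into a question, we offer the vertices of the polygon
tangent to the unit circle at the cuts.

\begin{theorem}\label{thm:realize}
Suppose $\Int(\X)\neq\varnothing$. Let $\mu$ be an absolutely
continuous probability measure, and let $u\in\Delta^m$ with $u>0$.
There is a question $X\in\X^m$ with $\mu(A^{(z)}(X))=u^{(z)}$ for all
$z$, provided that
\begin{equation}\label{eq:depth}
  \max u<1-\delta(\mu)\ \text{ if }m\ge3,\qquad
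  \max u\le1-\delta(\mu)\ \text{ if }m=2 .
\end{equation}
If $\max u>1-\delta(\mu)$, there is no such question.
\end{theorem}

\begin{proof}
A question realizing $u>0$ has distinct alternatives. Each $A^{(z)}(X)$
then lies in a halfspace through the origin, which proves the last
claim. For existence we may take $\X=\R^d$, since a map
$x\mapsto x_0+\lambda x$ with $x_0\in\Int(\X)$ and small $\lambda>0$
moves any question into $\X^m$ without changing any response.

Let $m\ge3$. Choose a unit vector $v$ with
$\mu\{\theta^Tv\ge0\}>\max u$ and a unit vector $w\perp v$. Write
\[
  (\theta^Tw,\ \theta^Tv)=\rho\,(\cos\alpha,\ \sin\alpha),
  \qquad\rho\ge0,\quad\alpha\in[0,2\pi).
\]
Hyperplanes are $\mu$-null, so $\rho>0$ almost surely and $\alpha$ has
no atoms. The distribution function of $\alpha$ on $[0,2\pi]$, extended
by $F(t+2\pi)=F(t)+1$, therefore satisfies the hypotheses of
Lemma~\ref{lem:arcs}. Let $c_z$ be the midpoint and $\beta_z<\pi/2$ the
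half-length of the $z$th arc it provides, and set
\begin{equation}\label{eq:alts}
  x^{(z)}=\frac{w\cos c_z+v\sin c_z}{\cos\beta_z},
  \qquad\text{so that}\qquad
  \theta^Tx^{(z)}=\rho\,\frac{\cos(\alpha-c_z)}{\cos\beta_z}.
\end{equation}
This utility exceeds $\rho$ exactly when $\alpha$ lies, modulo $2\pi$,
in the open arc $(t_{z-1},t_z)$. Almost surely $\alpha$ lies in exactly
one of these arcs, and the corresponding alternative is then the unique
best. Hence $\mu(A^{(z)}(X))=F(t_z)-F(t_{z-1})=u^{(z)}$.

For $m=2$ we argue as PFH do. The map $v\mapsto\mu\{\theta^Tv\ge0\}$ is
continuous on the unit sphere, by dominated convergence. The sphere is
compact and connected, so the range is $[\delta(\mu),1-\delta(\mu)]$.
Choose $v$ with value $u^{(1)}$ and take $X=(v,0)$.
\end{proof}

Taking $u=u_*$ gives Corollary~12 and Theorem~15 of PFH, to whom the
idea of working in a plane is due. Lemma~\ref{lem:arcs} replaces the
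case analysis of their Lemma~13, and it allows the masses to appear in
any cyclic order. Formula \eqref{eq:alts} replaces the recursion of
their Theorem~14 and the subsequent lifting. That recursion lays down
the edges of a polygon one at a time, and it needs the edge lengths to
be chosen so that the closing edge has the right direction. This point
is not addressed there, and it does not arise in \eqref{eq:alts}.

\subsection{Performance of Entropy Pursuit}
\label{sec:rate}

For each bound below, we exhibit at every epoch a predictive
distribution $\bar u_k>0$ satisfying \eqref{eq:depth} for $\mu_k$.
Theorem~\ref{thm:realize} supplies a question that realizes
it.\footnote{For discrete signals, measurability of this choice is
automatic. In general, the pairs of a history and a question in
$\Int(\X)^m$ with $u_k(X)=\bar u_k$ form a Borel set with non-empty
sections. Such a set has a universally measurable selection, by the
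Jankov--von Neumann theorem \citep[Theorem~18.1]{kechris}.} The bound
then holds for every policy with $\varphi(u_k)\ge\varphi(\bar u_k)$.
This includes entropy pursuit. If the maximum defining entropy pursuit
is not attained, any such policy may be used in its place.

\begin{theorem}\label{thm:main}
Suppose $\Int(\X)\ne\varnothing$, and let $\psi$ be entropy pursuit.
\begin{enumerate}
\item[(a)] If $u_*>0$ satisfies \eqref{eq:depth} for
  $\mu_1,\dots,\mu_K$ almost surely, then $I_K^\psi=KC$ and $\psi$ is
  optimal among all policies. This holds for every prior if $u_*>0$ and
  $\max u_*<1/2$, or if $u_*=(1/2,1/2)$. In particular, it holds for
  symmetric channels.

\item[(b)] Let $u_*>0$, and let $R$ be any constant satisfying
  \eqref{eq:quad}. Take $\epsilon=0$ if $m=2$, and
  $0<\epsilon<\min u_*$ if $m\ge3$. With
  $\sigma_k=\big(\max u_*-(1-\delta(\mu_k))+\epsilon\big)^+$,
  \[
    KC-I_K^\psi\le\frac{Rm}{m-1}\sum_{k=1}^K\E^\psi[\sigma_k^2]
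    \le\frac{KRm}{m-1}
    \Big(\big(\max u_*-\tfrac12+\epsilon\big)^+\Big)^2 .
  \]

\item[(c)] For every channel, $I_K^\psi\ge KC/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M=1-\delta(\mu_k)\ge1/2$. In each part we bound
$\varphi(\bar u_k)$ from below and sum using Theorem~\ref{thm:bound}.

(a) Take $\bar u_k=u_*$. The special cases follow from $M\ge1/2$. For a
symmetric channel, $\varphi$ is concave and invariant under
permutations, so $u_*$ may be taken uniform.

(b) Following PFH, form $\bar u_k$ by removing $\sigma_k$ from a
largest entry of $u_*$ and sharing it equally among the others. Then
$\|\bar u_k-u_*\|^2=\sigma_k^2\,m/(m-1)$, so by \eqref{eq:quad} we only
need to check that $\bar u_k$ is positive and satisfies
\eqref{eq:depth}. This is immediate if $\sigma_k=0$. Otherwise the
reduced entry is $M-\epsilon>0$, and the others sum to $1-M+\epsilon$.
For $m=2$ this suffices. For $m\ge3$ there are at least two other
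entries, each greater than $\epsilon$, so each is less than $1-M\le M$.

(c) Take
\[
  \bar u_k^{(z)}=\frac12\,u_*^{(z)}+\frac12\cdot\frac{1-u_*^{(z)}}{m-1}.
\]
We have $\max u_*<1$, because $C>0$ and $\varphi$ vanishes at the
vertices of $\Delta^m$. So these entries equal $1/2$ if $m=2$ and lie
in $(0,1/2)$ if $m\ge3$, which gives \eqref{eq:depth}. As $\bar u_k$ is
the midpoint of $u_*$ and another point of $\Delta^m$, concavity and
$\varphi\ge0$ give $\varphi(\bar u_k)\ge C/2$.
\end{proof}

Part (b) is Theorem~16 of PFH. Their statement prints $r(f)$, the
constant in the lower quadratic estimate of their Theorem~9. Their
proof uses the upper estimate, whose constant $R(f)$ is a valid choice
of $R$ above. The upper estimate is the one required: for $K=1$, $m=2$
and a centrally symmetric prior, part (b) is exactly \eqref{eq:quad} at
$u=(1/2,1/2)$.

\section{Limits of Greedy Optimality}
\label{sec:limits}

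The proof is now complete. The two examples in this section serve only
to show that the hypotheses of Theorem~\ref{thm:main}(a) cannot be
omitted. Both have $d=m=K=2$. We write $h$ for the binary entropy
function.

\begin{example}[No interior]
Let $\X$ consist of three non-collinear points, labelled $1,2,3$, and
let the channel be noiseless. Each ranking of the points is induced by
an open sector of preference vectors. Choose a prior giving mass $1/6$
to each of the rankings $123$, $132$, $312$, and mass $1/2$ to $231$.
Only the comparison of $1$ with $2$ splits the mass evenly, so entropy
pursuit begins with it, and gains $1+h(1/3)/2<3/2$ bits in total.
Comparing $1$ with $3$ and then $2$ with $3$ identifies the ranking,
and gains $1+(\log3)/2>3/2$ bits.
\end{example}

\begin{example}[No depth condition]
Let $\X=\R^2$. For small $\eta>0$, take three signals with
\[
  f^{(1)}=\big(\tfrac12,\ \tfrac12,\ 0\big),\qquad
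  f^{(2)}=\big(\tfrac14-\eta,\ \tfrac12+\eta,\ \tfrac14\big).
\]
Write $\varphi(q)$ for $\varphi((q,1-q))$. This function is smooth and
strictly concave on $(0,1)$; let $a$ be its maximizer. At $\eta=0$ we
have $2\varphi(q)=h((1-q)/2)-(1-q)$, which is maximized at $3/5$. Hence
$a\to3/5$ as $\eta\to0$. Let the prior spread mass $a$ uniformly over
the upper half of the unit disc, and mass $1-a$ uniformly over the
lower half.

For $0\le\tau\le1/2$, let $\psi_\tau$ first ask a question whose set
$A^{(1)}$ is the upper halfplane rotated by $\pi\tau$, and then act
greedily. That set has mass $q(\tau)=a-(2a-1)\tau$. Only the upper
halfplane has mass $a$, so entropy pursuit is $\psi_0$. After signal
$y$, the posterior odds of the upper halfplane are
\[
  \frac{a}{1-a}\cdot
  \frac{(1-\tau)f^{(1)}(y)+\tau f^{(2)}(y)}
       {(1-\tau)f^{(2)}(y)+\tau f^{(1)}(y)} .
\]
After $y=1$ this halfplane has mass at least $a$, and after $y=3$ some
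halfplane has mass one. In both cases the second question gains $C$, by
Theorem~\ref{thm:realize}. The signal $y=2$ has probability
$P(\tau)=\frac12+\eta(1-q(\tau))$. Let $b(\tau)$ be the resulting mass
of the upper halfplane. The second question can use that halfplane, so
\[
  2C-I_2^{\psi_\tau}\le D(\tau):=C-\varphi(q(\tau))
     +P(\tau)\big(C-\varphi(b(\tau))\big).
\]
Equality holds at $\tau=0$. Indeed, $b_0=b(0)$ lies in $(1/2,a)$ for
small $\eta$, and no halfplane then has posterior mass above $b_0$.

Now $\varphi'(a)=0$, and concavity gives
$C-\varphi(b_0)\le\varphi'(b_0)(a-b_0)$. Differentiating the odds to
find $b'(0)$, we obtain
\[
  D'(0)\le\eta\,\varphi'(b_0)
  \left[(2a-1)(a-b_0)-P(0)\,b_0(1-b_0)
  \Big(2+\frac{2}{1+2\eta}\Big)\right].
\]
The bracket tends to $-12/25$ as $\eta\to0$, and $\varphi'(b_0)>0$.
Thus $D'(0)<0$ for small $\eta$, and $\psi_\tau$ strictly outperforms
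entropy pursuit for small $\tau>0$.
\end{example}

\section{Conclusion}

The entropy pursuit theorem follows from three observations. The
entropy reduction telescopes into terms bounded by the capacity. A
circle with one sufficiently heavy semicircle can be cut into short
arcs of prescribed mass, because the index of a long arc cannot change
as the cuts slide. The tangents at the cuts meet at the alternatives to
be offered. In the continuum, entropy pursuit is therefore optimal
under the depth condition and within a factor of two of optimal without
it. We have not tried to find the best factor in the second case.

\begin{thebibliography}{99}

\bibitem[B\'ar\'any et~al.(2010)]{bbs}
I.~B\'ar\'any, P.~Blagojevi\'c and A.~Sz\H{u}cs.
Equipartitioning by a convex 3-fan.
\emph{Advances in Mathematics}, 223(2):579--593, 2010.

\bibitem[B\'ar\'any and Matou\v{s}ek(2001)]{bm}
I.~B\'ar\'any and J.~Matou\v{s}ek.
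Simultaneous partitions of measures by $k$-fans.
\emph{Discrete \& Computational Geometry}, 25:317--334, 2001.

\bibitem[B\"or\"oczky et~al.(2020)]{blyzz}
K.~J. B\"or\"oczky, E.~Lutwak, D.~Yang, G.~Zhang and Y.~Zhao.
The Gauss image problem.
\emph{Communications on Pure and Applied Mathematics},
73(7):1406--1452, 2020.

\bibitem[Canal et~al.(2021)]{canal}
G.~Canal, M.~Bloch and C.~Rozell.
Feedback coding for active learning. arXiv:2103.00654, 2021.

\bibitem[Espinosa-Garc\'ia et~al.(2025)]{espinosa}
M.~A. Espinosa-Garc\'ia, L.~Mart\'inez-Sandoval and
E.~Rold\'an-Pensado.
Equicovering masses in the Euclidean plane. arXiv:2505.07074, 2025.

\bibitem[Gallager(1968)]{gallager}
R.~G. Gallager.
\emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem[Jedynak et~al.(2012)]{jedynak}
B.~Jedynak, P.~I. Frazier and R.~Sznitman.
Twenty questions with noise: Bayes optimal policies for entropy loss.
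\emph{Journal of Applied Probability}, 49(1):114--136, 2012.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Lindley(1956)]{lindley}
D.~V. Lindley.
On a measure of the information provided by an experiment.
\emph{Annals of Mathematical Statistics}, 27(4):986--1005, 1956.

\bibitem[Pallone et~al.(2017)]{pfh}
S.~N. Pallone, P.~I. Frazier and S.~G. Henderson.
Bayes-optimal entropy pursuit for active choice-based preference
learning. arXiv:1702.07694, 2017.

\bibitem[Rold\'an-Pensado and Sober\'on(2022)]{survey}
E.~Rold\'an-Pensado and P.~Sober\'on.
A survey of mass partitions.
\emph{Bulletin of the American Mathematical Society},
59(2):227--267, 2022.

\bibitem[Semenov(2022)]{semenov}
V.~Semenov.
The Gauss image problem with weak Aleksandrov condition.
arXiv:2210.16778, 2022.

\bibitem[Shannon(1956)]{shannon}
C.~E. Shannon.
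The zero error capacity of a noisy channel.
\emph{IRE Transactions on Information Theory}, 2(3):8--19, 1956.

\bibitem[Shayevitz and Feder(2011)]{shayevitz}
O.~Shayevitz and M.~Feder.
Optimal feedback communication via posterior matching.
\emph{IEEE Transactions on Information Theory}, 57(3):1186--1222, 2011.

\bibitem[Tukey(1975)]{tukey}
J.~W. Tukey.
Mathematics and the picturing of data.
In \emph{Proceedings of the International Congress of Mathematicians},
volume~2, pages 523--531, 1975.

\end{thebibliography}

\end{document}
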